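# Tight bounds on beating the default class with monomials

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that some monomial errs on at most a fraction $\epsilon$ of a learning sample of $m$ examples. We determine by how many examples an efficient algorithm can improve on the default class. If the default class is positive, the answer is zero: it is NP-hard to find a monomial that improves on it at all, for every $\epsilon>0$ and every rational default error in $(0,1/2)$. Hence no finite approximation ratio is achievable in the model of Nock and Nielsen, who had excluded polynomial ratios under the same assumption. If the default class is negative, or the classes are tied, the answer is $\Theta(\epsilon^{-1}\log(1/\epsilon))$ examples, however large $m$ is. When the hypothesis may be a disjunction of $s\le 1/\epsilon$ monomials, it becomes $\Theta(s^2\epsilon^{-1}\log(1/\epsilon))$. The algorithm is deterministic. A limit independent of $m$ holds unless $P=NP$, and the tight limit holds unless $NP=ZPP$. These hardness results hold with uniform weights and pairwise distinct observations.

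*Keywords:* Agnostic learning; Monomials; Inapproximability; Concentrators

## 1. Introduction

An *example* is an observation in $\{0,1\}^n$ together with a class, positive or negative. A *learning sample* $LS$ is a set of $m$ examples with positive rational weights summing to one. The error $err_h(LS)$ of a Boolean function $h$ is the total weight of the examples it misclassifies. We write $\mathcal M$ for the class of *monomials*, that is, conjunctions of literals, and put
$$err_*(LS)=\min_{h\in\mathcal M}err_h(LS).$$
Let $\theta$ be the total weight of the positive examples. Both constant functions belong to $\mathcal M$. The better of the two, called the *default class*, has error $\mu_*(LS)=\min\{\theta,1-\theta\}$. The question is how far below $\mu_*(LS)$ an efficient algorithm can go when $err_*(LS)$ is small but not zero.

Computing $err_*(LS)$ is NP-hard [15]. The best accuracy was shown to be hard to approximate within any factor below $770/767$ in [2], and below $59/58$ in [3]. Feldman [10,11] reached the factor $2$: for every constant $\epsilon>0$, it is NP-hard to distinguish $err_*(LS)\le\epsilon$ from $err_*(LS)\ge 1/2-\epsilon$. Under a quasi-polynomial assumption, his $\epsilon$ may tend to zero at a rate $n^{-o(1)}$. The gap for constant $\epsilon$ was later extended to hypotheses that are halfspaces [12], and to functions of constantly many halfspaces [14]. See [5] for a recent account of fitting problems, and [6] for algorithms with unrestricted hypotheses. These NP-hardness statements exclude an improvement of $\epsilon m$ examples over the default class, and they leave smaller improvements open.

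Nock and Nielsen [17] studied the ratio $\rho$ between the best improvement and the one an algorithm finds. For every rational default error in $(0,1/2)$, their main theorem excludes $\rho=n^K$ for all constants $K$ unless $P=NP$. Under stronger assumptions it excludes $\rho=n^{\log^K n}$, and $\rho=2^{n^K}$ for some $K<1$. Expressed in the sample size, their reduction excludes $\rho=m^{1-\tau}$ for every $\tau>0$. It does not guarantee an accurate monomial, since both sides of its gap are vanishing fractions of the sample.

We determine the achievable improvement up to a constant factor. Assume that $err_*(LS)\le\epsilon$ for an arbitrarily small constant $\epsilon$. Then:

- if $\theta>1/2$, it is NP-hard to find a monomial with error below $\mu_*(LS)$, so all three ratios of [17] can be replaced by any finite function;
- if $\theta\le1/2$, it is NP-hard to improve on the default class by more than a *constant number of examples*, so the trivial ratio $\rho=m$ is optimal up to a constant factor;
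- unless $NP=ZPP$, that constant number is $O(\epsilon^{-1}\log(1/\epsilon))$, and a polynomial-time algorithm attains this order;
- for $\theta\le 1/2$ and disjunctions of $s\le1/\epsilon$ monomials, both bounds are multiplied by $s^2$.

The hardness proof builds a sample in which each variable vanishes on only a constant number of positive examples. A monomial with a negative literal therefore accepts very few positive examples. Two concentrators ensure that, in the unsatisfiable case, a monomial without negative literals is no better than a constant function. The algorithm shows that this kind of sparsity is the only obstacle. It cuts any sample into sparse cells, which it handles by enumeration or by rounding a linear program.

Section 2 sets up the model. Section 3 gives the reductions and the algorithm, and then states the theorems. Section 4 concludes. The Appendix contains the cited tools and the longer proofs.

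## 2. Agnostic approximation and gain

**Definition 1.** The *gain* of a Boolean function $h$ on $LS$ is
$$gain_h(LS)=m\,\big(\mu_*(LS)-err_h(LS)\big),$$
and $gain_*(LS)$ is the largest gain of a monomial. Following [17], $\mathcal M$ is *$(f,\rho,\mu)$-approximable* if some algorithm running in time $O(f(|I|))$ returns, on every sample with $\mu_*(LS)=\mu$, a monomial $h$ with $gain_h(LS)\ge gain_*(LS)/\rho$.

Here $|I|\ge mn$ is the size of the instance, with observations written in full. Under uniform weights, the gain is the number of mistakes saved with respect to the default class. We call a sample *plain* if its weights are uniform and its observations are pairwise distinct. In a plain sample, weights cannot be simulated by repetition, and no two examples contradict each other.

When $\theta\le1/2$, we have
$$gain_h(LS)=m\,\big(\text{positive weight accepted by }h-\text{negative weight accepted by }h\big).\tag{1}$$
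This is a sum over at most $m$ observations. The best monomial accepting at most one observation therefore achieves $\rho=m$.

An *$s$-term DNF* is a disjunction of at most $s$ monomials, called its terms. It is *monotone* if it has no negative literal. The *span* of a set $X$ of examples is the conjunction of all literals that are true throughout $X$. It accepts $X$, and it implies every monomial that accepts $X$. The span of the empty set is the constant false.

We write $[k]=\{1,\dots,k\}$, and $\log$ has base 2. The parameters $\theta,\epsilon,s$ are constants as far as running times are concerned, and $\theta,\epsilon$ are rational. In bounds that display the dependence on $\epsilon$ and $s$, hidden constants depend on $\theta$ only.

## 3. Main results

The hardness proof combines three reductions, starting from a 3-CNF formula $\phi$. The first represents the labels of a Label Cover instance by small sets of positive examples. The second adjusts the number of constraints, which will become negative examples. The third builds the sample and removes the residual gain.

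Fix $\theta\in(0,1)$, $\epsilon\in(0,1/2]$ and $s\ge1$. Choose integers $b,b'\ge2$, both $O(1/\epsilon)$, such that
$$b\ge \frac4\epsilon,\qquad \frac{b}{b+b'+1}=\theta .$$
Put
$$\eta=\frac1{300\,bb'},\qquad \lambda=\frac{\eta}{32\,bs},\qquad g=16\,kb^2s,\qquad \delta=\frac{\eta}{2g^2},\tag{2}$$
where $k=\lambda^{-O(1)}$ is the degree of the $\lambda$-expanders of Appendix A.1.

### 3.1. First reduction: Labels as small sets of examples

Apply the Label Cover reduction of Appendix A.1 to $\phi$. It gives a $d$-regular bipartite graph $(V,E)$, a label set $[R]$, and a nonempty relation $C_e\subseteq[R]^2$ for each edge $e$, where $d,R\le\delta^{-O(1)}$. If $\phi$ is satisfiable, some labelling satisfies all edges. Otherwise, no labelling satisfies more than $\delta|E|$ edges. By taking disjoint copies, we may assume that $|V|$ is a multiple of any given constant.

Let $L\ge\log R$ be a positive integer constant, to be fixed in Section 3.2, and put
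$$D=8bsL,\qquad M=2bD,\qquad r=D|V|.\tag{3}$$
Note that $kM=gL$ and that $s$ divides $r$. The positive examples will be indexed by $P=V\times[M]$, a set of size $p=2br$.

**Lemma 2.** *There are sets $S_1,\dots,S_R\subseteq[k]\times[M]$, each of size at most $D$, such that every subset of $[k]\times[M]$ of density at least $1/(4bs)$ is disjoint from $S_a$ for fewer than $g$ labels $a$.*

*Proof.* Form each $S_a$ from $D$ independent uniform points. A given subset of that density misses the sets of $g$ given labels with probability at most $\exp(-gD/(4bs))=\exp(-2gL)$. There are at most $2^{kM}R^g\le4^{gL}$ such choices, and $4<\exp(2)$. ∎

These sets have constant size, so exhaustive search finds them. Take a $\lambda$-expander on the vertex set $V$, unrelated to $E$, and let $\Gamma_1(v),\dots,\Gamma_k(v)$ be the neighbours of $v$ in it. Represent label $a$ of vertex $v$ by
$$S(v,a)=\{(\Gamma_i(v),j):(i,j)\in S_a\}\subseteq P .$$
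Call an edge $e=(u,v)\in E$ *separable from* $X\subseteq P$ if, for some $(a,a')\in C_e$, the set $S(u,a)\cup S(v,a')$ is disjoint from $X$.

**Lemma 3.** *If $\phi$ is unsatisfiable and $|X|\ge r/s$, then at most $\eta|E|$ edges are separable from $X$.*

(Proof in Appendix A.2.) Covering an edge by a satisfying pair of labels, at a cost shared between edges, is the usual link between Label Cover and Red-Blue Set Cover [4,8]. Feldman [10] also derives his gap from a multi-prover system. What we need in addition is that each label costs only $D$ examples.

### 3.2. Second reduction: Sparsification

To obtain the class ratio $\theta$, we need exactly $q=2b'r$ constraints. We choose a list $e_1,\dots,e_q$ of edges, with repetitions allowed, that has the following property.

> $(\star)$ If $\phi$ is unsatisfiable and $|X|\ge r/s$, then $e_\ell$ is separable from $X$ for at most $r$ indices $\ell$.

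*Deterministic version.* Take $L=\max\{\lceil\log R\rceil,d\}$, so that $q\ge|E|$, and list the edges cyclically. Each edge occurs at most $2q/|E|$ times. By Lemma 3, at most $2\eta q=4\eta b'r\le r$ entries are separable from $X$.

*Randomized version.* Take $L=\lceil\log R\rceil$ and draw the $e_\ell$ independently and uniformly. Random sparsification is a standard route to sharp degree bounds; see for instance [22]. Shrinking $X$ preserves separability, so it suffices to consider sets with $|X|=r/s$. By Lemma 3, property $(\star)$ fails with probability at most
$$\binom{2br}{r/s}\binom{2b'r}{r}\eta^r\le(2\mathrm e b)^r(2\mathrm e b')^r\eta^r=\Big(\frac{4\mathrm e^2}{300}\Big)^r<\frac1{10}.$$

### 3.3. Third reduction: Guards and tolls

Property $(\star)$ leaves two ways of gaining a small fraction of the sample. A hypothesis may accept few positive examples, or it may reject few negative ones. We block both with the same tool.

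A *$(t,r)$-concentrator of degree $\omega$* is a bipartite multigraph with $2tr$ left vertices of degree $\omega$ and $2r$ right vertices of degree $t\omega$, in which every set $X$ of left vertices has at least $\min\{|X|,r\}$ neighbours. The next lemma adapts the constructions of Tanner [21] and Pinsker [18].

**Lemma 4.** *Let $t\ge2$ and $r\ge1$. A $(t,r)$-concentrator of degree $t^{O(1)}$ can be built deterministically in time polynomial in $tr$. Degree $\lceil\log t\rceil+8$ is achieved by a random construction that always has the prescribed degrees, and that is a concentrator with probability at least $6/7$.*

(Proof in Appendix A.3.) We use two concentrators.

- The *guard graph* is a $(b,r)$-concentrator of degree $\omega$ with left side $P$. Its right side $Z$ consists of $2r$ new elements, called guards.
- The *toll graph* is a $(b',r)$-concentrator of degree $\omega'$ with left side $[q]$. We identify its right vertices with $2r$ disjoint pairs of elements of $P$, which is possible because $p\ge4r$. The toll $T(\ell)\subseteq P$ is the union of the pairs adjacent to $\ell$.

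The sample has one positive example for each element of $P$, and one negative example for each element of the disjoint union of $Z$ and $[q]$. Weights are uniform. We describe each variable by the examples on which it is $0$; it is $1$ on all the others.

- For $i\in P$, the variable $x_i$ vanishes on $i$.
- For $z\in Z$, the variable $x_z$ vanishes on $z$ and on the neighbours of $z$ in $P$.
- For $\ell\in[q]$ with $e_\ell=(u,v)$, and for $(a,a')\in C_{e_\ell}$, the variable $x_{\ell,a,a'}$ vanishes on $\ell$ and on $S(u,a)\cup S(v,a')\cup T(\ell)$.

There are $p'=2r(b'+1)$ negative examples, so the positive weight is exactly $\theta$. The variable $x_i$ distinguishes $i$ from every other example. Each negative example has a variable that vanishes on it and on no other negative example. Hence the sample is plain. Also, $m$ and $n$ are both proportional to $|V|$, up to constant factors.

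Each variable vanishes on at most
$$\Delta=\max\{b\omega,\;2D+2\omega'\}$$
positive examples. Since $1/\delta=(s/\epsilon)^{O(1)}$, we obtain
$$\Delta=(s/\epsilon)^{O(1)}\ \text{ (deterministic version)},\qquad \Delta=O\Big(\frac s\epsilon\log\frac s\epsilon\Big)\ \text{ (randomized version)}.\tag{4}$$
Say that the construction *succeeds* if $(\star)$ holds and both graphs are concentrators. The deterministic version always succeeds. The randomized one succeeds with probability at least $1-1/10-2/7>1/2$.

**Lemma 5.** *If $\phi$ is satisfiable, then some monotone monomial has error at most $\epsilon$, whether or not the construction succeeds.*

*Proof.* Let $\sigma$ be a labelling that satisfies all edges. Take the conjunction of the variables $x_{\ell,\sigma(u),\sigma(v)}$ over all $\ell\in[q]$, where $e_\ell=(u,v)$. It rejects all of $[q]$ and accepts the $2r$ guards. A positive example that it rejects lies either in $\bigcup_vS(v,\sigma(v))$, which has size at most $D|V|=r$, or in a toll pair. It thus makes at most $2r+r+4r=7r$ mistakes, while $\epsilon m\ge2\epsilon br\ge8r$. ∎

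**Lemma 6.** *If $\phi$ is unsatisfiable and the construction succeeds, then every monotone $s$-term DNF makes at least $\min\{p,p'\}$ mistakes.*

*Proof.* Let $X$ be the set of positive examples accepted by the DNF, and let $Y=P\setminus X$.

Suppose first that $|X|\le r$. Let $z$ be a guard adjacent to some $i\in X$. A term accepting $i$ does not contain $x_z$. As $x_z$ is the only variable vanishing on $z$, that term also accepts $z$. At least $|X|$ guards are therefore accepted, and there are at least $|Y|+|X|=p$ mistakes.

Suppose now that $|X|>r$. Let $F\subseteq[q]$ and $Z'\subseteq Z$ be the sets of rejected negative examples. For each $\ell\in F$, every term contains some variable $x_{\ell,a,a'}$. This has two consequences.

- Some term accepts a set $X'$ of at least $r/s$ positive examples, and each $e_\ell$ with $\ell\in F$ is separable from $X'$. By $(\star)$, we get $|F|\le r$.
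- Every term rejects $T(\ell)$ for all $\ell\in F$. Since $|F|\le r$, these tolls contain at least $|F|$ disjoint pairs. Hence $|Y|\ge2|F|$.

Similarly, every term contains $x_z$ for all $z\in Z'$. The $b\omega|Z'|$ edges of the guard graph at $Z'$ therefore all end in $Y$, which gives $|Y|\ge b|Z'|\ge2|Z'|$. The number of mistakes is
$$|Y|+p'-|F|-|Z'|\ge p'.\qquad∎$$

### 3.4. A matching algorithm

Now let $\theta\le1/2$ and $s\le1/\epsilon$. Let $LS$ be any weighted sample with positive weight $\theta$ on which an unknown monomial $h_*$ has error at most $\epsilon$. Put
$$\gamma=\frac{8\epsilon}\theta,\qquad B=\Big\lfloor\frac{s\,\theta\ln(1/\gamma)}{128\,\gamma}\Big\rfloor .$$
We assume that $\epsilon$ is small enough, in terms of $\theta$ alone, that
$$\gamma\le\frac1{32},\qquad B\ge1,\qquad \frac8{\theta\epsilon}\exp\Big(-\frac1{4\sqrt\gamma}\Big)\le\gamma .\tag{5}$$
We also assume that $m\ge4s^2B/(\gamma\theta)$.

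Rescale the weights so that they sum to $m$. By (1), the gain is then the accepted positive weight minus the accepted negative weight. Delete the positive examples of weight below $\theta/2$. This leaves positive weight at least $\theta m/2$. The same difference, computed on the remaining examples, is a lower bound on the true gain, and we work with it from now on.

*Cutting the sample into cells.* Start with the whole cube as a single cell. Split a cell along a variable whenever both halves have positive weight at least $B$. This ends with at most $m$ disjoint subcubes, each of positive weight at least $B$. In each final cell, every variable has a value that carries positive weight less than $B$.

For a cell, let $W$ be its positive weight, $W^-$ its negative weight, and $W^*$ the weight of the mistakes of $h_*$ in it. Call the cell *good* if $W^*/\epsilon+W^-\le8W/\theta$. A good cell satisfies
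$$W^*\le\gamma W,\qquad W^-\le8W/\theta .\tag{6}$$
The quantities $W^*/\epsilon+W^-$ sum to at most $2m$ over all cells. The cells that are not good therefore carry positive weight at most $\theta m/4$, and the good ones carry at least $\theta m/4$. Call a cell *small* if $W<sB/\gamma$, and *large* otherwise.

*Small cells.* A small cell has at most $2sB/(\gamma\theta)$ positive examples, a constant number. In each small cell we try the spans of all sets of positive examples, and keep the best. These spans stay inside the cell. In a good cell, the span of the positive examples accepted by $h_*$ has gain at least $W-W^*\ge B/2$.

If all good cells are small, then there are at least $s$ of them, by the assumption on $m$. Gains in different cells add up. The disjunction of the $s$ best retained spans then has gain at least $sB/2$.

*Large cells.* These are handled by the following lemma, which is the source of the logarithmic factor in $B$.

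**Lemma 7.** *There is a deterministic polynomial-time procedure which, given a large good cell, returns an $s$-term DNF of gain at least $\gamma W/2\ge sB/2$.*

(Proof in Appendix A.4.) The algorithm does not know which cells are good. It runs this procedure on every large cell, and returns the best DNF found in either way. Its gain is at least
$$\frac{sB}2=\Omega\Big(\frac{s^2}\epsilon\log\frac1\epsilon\Big).\tag{7}$$

### 3.5. Consequences

The following three theorems are proved in Appendix A.5. The first records the gap.

**Theorem 8 (Constant gain against near-perfect accuracy).** *Fix rationals $\theta\in(0,1)$ and $\epsilon\in(0,1/2]$, and an integer $s\ge1$. There is a constant $G=(s/\epsilon)^{O(1)}$ such that, given a plain sample with positive weight $\theta$, it is NP-hard to distinguish between the following two cases.*

- *Yes: some monotone monomial has error at most $\epsilon$.*
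- *No: every $s$-term DNF has gain at most $G$, and no monotone one has positive gain. Moreover, if $\theta>1/2$, then $err_*(LS)=\mu_*(LS)$.*

The second strengthens the main theorem of [17].

**Theorem 9 (No finite ratio).** *Let $\mu\in(0,1/2)$ be rational, and let $\rho\ge1$ be any finite-valued function of the instance. Then $\mathcal M$ is not $(f,\rho,\mu)$-approximable:*

- *for polynomial $f$, unless $P=NP$;*
- *for quasi-polynomial $f$, unless $NP$ has quasi-polynomial time algorithms;*
- *for $f(|I|)=2^{|I|^\tau}$ with $\tau<1/2$, unless 3SAT is solvable in time $2^{|\phi|^{\tau'}}$ for some $\tau'<1$.*

*This holds even on plain samples with $err_*(LS)\le\epsilon$, for any fixed $\epsilon\in(0,\mu)$.*

*If the samples are required to have positive weight $\theta=\mu$, where now $\mu\in(0,1/2]$, the same statements hold for $\rho=cm$ with some constant $c=c(\mu,\epsilon)>0$, whereas $\rho=m$ is achievable in polynomial time.*

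The exponent $1/2$ cannot be raised. An optimal monomial can be found by trying either all $3^n+1$ monomials or at most $2^m$ spans, and $\min\{m,n\}\le|I|^{1/2}$.

The third theorem determines the achievable gain.

**Theorem 10 (The achievable gain).** *For every rational $\theta\in(0,1/2]$ there are $c,C,\epsilon_0>0$ with the following property. Let $0<\epsilon\le\epsilon_0$ and $1\le s\le1/\epsilon$, and consider samples with positive weight $\theta$, with $err_*(LS)\le\epsilon$, and with sufficiently many examples.*

1. *A deterministic polynomial-time algorithm finds an $s$-term DNF of gain at least $c\,s^2\epsilon^{-1}\log(1/\epsilon)$, for arbitrary weights.*
2. *Unless $NP=ZPP$, no polynomial-time algorithm always finds an $s$-term DNF of gain greater than $C\,s^2\epsilon^{-1}\log(1/\epsilon)$, even on plain samples.*

The samples of Section 3.3 have $m$ proportional to $n$, whereas those of [17] have a negative default class and $m$ much larger than $n$. The self-improving product and the offset gadget of [17] preserve our constant bound on the gain. So the linear ratio is optimal in that regime too, provided that contradictory examples are allowed, as they are in [17].

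**Corollary 11.** *For every rational $\theta\in(0,1/2)$ and every $K\ge1$, there is $c>0$ such that achieving $\rho=cm$ is NP-hard on uniformly weighted samples with positive weight $\theta$ and $m\ge n^K$.*

(Proof in Appendix A.6.)

## 4. Conclusion

In the worst case, the existence of an almost perfect monomial is worth only a constant number of examples to an efficient algorithm that must output a monomial. This number is zero when the positive class is the majority. Otherwise it has order $\epsilon^{-1}\log(1/\epsilon)$, assuming $NP\ne ZPP$. In both the reduction and the algorithm, the governing quantity is the number of positive examples on which a variable takes its minority value.

Three questions remain. The first is whether Theorem 10(2) holds under $P\ne NP$ alone. The second is to find the leading constant. The third is to determine the achievable gain for $s\ge2$ and $\theta>1/2$, where we have only the hardness bound.

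## Appendix A

### A.1. Background on Label Cover and expanders

A *Label Cover* instance consists of a bipartite multigraph $(V,E)$, a label set $[R]$ with $R\ge2$, and a nonempty relation $C_e\subseteq[R]^2$ for each edge $e$. A labelling $\sigma:V\to[R]$ satisfies $e=(u,v)$ if $(\sigma(u),\sigma(v))\in C_e$.

**Fact A.** *For every constant $\delta\in(0,1/2]$, a deterministic polynomial-time reduction maps a 3-CNF formula $\phi$ to a $d$-regular Label Cover instance. If $\phi$ is satisfiable, some labelling satisfies every edge. Otherwise, every labelling satisfies at most a fraction $\delta$ of the edges. One can ensure either of the following:*

1. *$d,R\le\delta^{-c_0}$ for an absolute constant $c_0$;*
2. *$|V|\le|\phi|^{1+o(1)}$, with $d$ and $R$ bounded in terms of $\delta$.*

Version 1 follows from the PCP theorem [1] and parallel repetition [20], applied to Feige's regular instances [9]. Version 2 is due to Moshkovitz and Raz [16], and we use it only for the third item of Theorem 9.

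Both versions are usually stated for graphs with left degree $d_1$ and right degree $d_2$. To make the graph regular, replace each left vertex by $d_1$ copies, each right vertex by $d_2$ copies, and each edge by a complete bipartite graph carrying the same relation. The degree becomes $d_1d_2$. The optimum is unchanged, as one sees by picking a random copy of each vertex.

A *$\lambda$-expander* is a regular undirected multigraph whose normalized adjacency operator $A$ satisfies
$$\|A\psi-\mathbb E\psi\|_2\le\lambda\|\psi-\mathbb E\psi\|_2$$
for every real function $\psi$ on the vertices. Norms and means refer to the uniform distribution.

**Fact B.** *For every $\lambda\in(0,1/2]$ there is $k\le\lambda^{-O(1)}$ such that a $k$-regular $\lambda$-expander on any given number of vertices can be built in polynomial time.*

This follows by adding loops to constant-degree expanders of every size and taking powers; see [7, Section 2].

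### A.2. Proof of Lemma 3

Let $\alpha=|X|/p\ge1/(2bs)$, and let $\psi(u)$ be the density of $X$ in $\{u\}\times[M]$. Then $\mathbb E\psi=\alpha$ and $\|\psi-\alpha\|_2^2\le\alpha$. For each $v\in V$, the set
$$X_v=\{(i,j)\in[k]\times[M]:(\Gamma_i(v),j)\in X\}$$
has density $A\psi(v)$. Call $v$ *exceptional* if this density is below $\alpha/2$. By Chebyshev's inequality, the fraction of exceptional vertices is at most
$$\frac{4\lambda^2}{\alpha}\le8bs\lambda^2\le\frac\eta4 .$$
Since $(V,E)$ is regular, at most $\eta|E|/2$ edges have an exceptional endpoint.

For any other vertex $v$, consider the list
$$\Lambda(v)=\{a:S(v,a)\cap X=\emptyset\}=\{a:S_a\cap X_v=\emptyset\}.$$
It has fewer than $g$ elements, by Lemma 2. Label each such vertex independently and uniformly from its list. Label it arbitrarily if the list is empty, and label exceptional vertices arbitrarily. A separable edge with no exceptional endpoint is satisfied with probability at least $1/g^2$. As $\phi$ is unsatisfiable, there are at most $g^2\delta|E|=\eta|E|/2$ such edges. Adding the two bounds proves the lemma. ∎

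### A.3. Proof of Lemma 4

*Deterministic construction.* Take a $\lambda_0$-expander on $[2r]$ with $\lambda_0=1/(2t)$. The left side is $[2r]\times[t]$ and the right side is $[2r]$. Join $(u,j)$ to the neighbours of $u$, with multiplicity. The degrees are as required.

Let $X$ be a nonempty set of left vertices. Let $Y$ be its projection on $[2r]$, so that $|Y|\ge|X|/t$, and put $y=|Y|/(2r)$. The function $A\mathbf 1_Y$ is supported on the neighbours of $X$. It has mean $y$ and second moment at most $y^2+\lambda_0^2y$. By the Cauchy–Schwarz inequality, the number of neighbours is at least
$$\frac{2r\,y^2}{y^2+\lambda_0^2y}=\Big(\frac1{2r}+\frac{\lambda_0^2}{|Y|}\Big)^{-1}\ge\Big(\frac1{2r}+\frac1{2|X|}\Big)^{-1}\ge\min\{|X|,r\}.$$

*Random construction.* Take the union of $\omega=\lceil\log t\rceil+8$ independent uniform $t$-to-one maps from the left side onto the right side. One such map sends a given set of $j$ left vertices into a given set of $j$ right vertices with probability
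$$\prod_{i=0}^{j-1}\frac{tj-i}{2tr-i}\le\Big(\frac j{2r}\Big)^j .$$
It suffices to check sets of size $j\le r$. The failure probability is therefore at most
$$\sum_{j=1}^r\binom{2tr}j\binom{2r}j\Big(\frac j{2r}\Big)^{\omega j}
\le\sum_{j=1}^r\Big[\mathrm e^2t\Big(\frac j{2r}\Big)^{\omega-2}\Big]^j
\le\sum_{j\ge1}\Big(\frac{\mathrm e^2}{64}\Big)^j<\frac17 .\qquad∎$$

### A.4. Proof of Lemma 7

We use a linear relaxation of the kind used for Red-Blue Set Cover in [4]. The rounding rests on the argument behind Finner's generalization of Hölder's inequality [13], which we turn into a pessimistic estimator in the sense of [19].

All examples below belong to the given cell. We use $i$ for positive examples, $e$ for negative examples, $j$ for variables, and $w$ for rescaled weights.

Let $O_j$ be the set of positive examples on which variable $j$ vanishes. After complementing some variables, we may assume that $w(O_j)<B$ for every $j$. In particular, $|O_j|\le2B/\theta$. By (6), $h_*$ accepts positive weight at least $(1-\gamma)W\ge B$, so it has no negative literal in these coordinates. Let $J_e$ be the set of variables that vanish on $e$.

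*The linear program.* Find nonnegative numbers $\xi_i$, $\zeta_e$ and $y_{e,j}$, for $j\in J_e$, such that
$$\zeta_e+\sum_{j\in J_e}y_{e,j}=1\quad\text{for all }e,\qquad
\sum_{j\in J_e:\ i\in O_j}y_{e,j}\le\xi_i\quad\text{for all }e,i,$$
$$\sum_iw_i\xi_i+\sum_ew_e\zeta_e\le\gamma W .$$
This system is feasible in a large good cell. Indeed, let $\xi$ and $\zeta$ indicate the mistakes of $h_*$. For each rejected $e$, set $y_{e,j}=1$ for one variable $j\in J_e$ of $h_*$, and set all other $y_{e,j}$ to zero. If the system is infeasible, the procedure skips the cell.

Given a solution, let $Q=\{i:\xi_i\le2\gamma\}$ and $U=\{e:\zeta_e\le1/2\}$. By Markov's inequality, $w(Q)\ge W/2$, and the negative examples outside $U$ have weight at most $2\gamma W$. For $e\in U$, put $c_{e,j}=y_{e,j}/(2\gamma)$. Then
$$\sum_{j\in J_e}c_{e,j}\ge\frac1{4\gamma},\qquad \sum_{j\in J_e:\ i\in O_j}c_{e,j}\le1\quad\text{for all }i\in Q.\tag{8}$$

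*The rounding.* Form sets $X_1,\dots,X_s\subseteq Q$ by putting each $i\in Q$ in each $X_\ell$ independently with probability $\kappa=16\gamma/s\le1/2$. Let $h$ be the disjunction of their spans. It accepts nothing outside the cell.

Suppose that some of these membership bits have been fixed. Let $\pi_{\ell,j}$ be the conditional probability that $X_\ell$ meets $O_j$, and define
$$\Psi=\mathbb E\Big[w\Big(\bigcup_\ell X_\ell\Big)\,\Big|\,\text{fixed bits}\Big]-2\gamma W-\sum_{\ell=1}^s\sum_{e\in U}w_e\prod_{j\in J_e:\ c_{e,j}>0}\pi_{\ell,j}^{\,c_{e,j}} .$$
We check three properties of $\Psi$.

First, when all bits are fixed, $\Psi$ is at most the gain of $h$. Indeed, $h$ accepts $\bigcup_\ell X_\ell$. The span of $X_\ell$ can accept $e$ only if $X_\ell$ meets $O_j$ for every $j\in J_e$, and in that case the corresponding product equals $1$.

Second, when no bit is fixed, $\Psi\ge\gamma W$. Each $i\in Q$ lies in the union with probability at least $1-\exp(-16\gamma)\ge8\gamma$, so the first term is at least $4\gamma W$. By the choice of $B$,
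$$1-\pi_{\ell,j}\ge(1-\kappa)^{2B/\theta}\ge\exp\Big(-\frac{64\gamma B}{s\theta}\Big)\ge\sqrt\gamma .$$
By (8), each product is then at most $(1-\sqrt\gamma)^{1/(4\gamma)}\le\exp(-1/(4\sqrt\gamma))$. By (5), (6) and $s\le1/\epsilon$, the double sum is at most $\gamma W$.

Third, any unfixed bit can be fixed without decreasing $\Psi$. Draw the bit "$i\in X_\ell$" from its distribution. The first term of $\Psi$ and each $\pi_{\ell,j}$ keep their values in expectation. In each product, only the factors with $i\in O_j$ can change, and by (8) their exponents sum to at most $1$. A product of nonnegative arguments raised to such exponents is a concave function of those arguments. By Jensen's inequality, the product does not increase in expectation. Hence one of the two values of the bit does not decrease $\Psi$.

We fix the bits one at a time; there are at most $sm$ of them. At each step we evaluate both candidate values of $\Psi$ to within $\gamma W/(4sm)$ and take the larger. This takes polynomial time, since the bases and exponents are rationals of polynomial length. The total loss is at most $\gamma W/2$, so the final DNF has gain at least $\gamma W/2$. ∎

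### A.5. Proofs of Theorems 8, 9 and 10

*Theorem 8.* Use the deterministic version of the reduction. Lemma 5 gives the Yes case.

Suppose that $\phi$ is unsatisfiable. By Lemma 6, no monotone $s$-term DNF has positive gain. A term with a negative literal accepts at most $\Delta$ positive examples. Deleting all such terms from an $s$-term DNF therefore adds at most $s\Delta$ mistakes, and it leaves a monotone DNF. So every $s$-term DNF has gain at most $G=s\Delta$, and (4) bounds $G$.

If $\theta>1/2$, take $|V|$ large enough that $p-p'=(2\theta-1)m\ge\Delta$. A monomial with a negative literal then makes at least $p-\Delta\ge p'$ mistakes. Together with Lemma 6, this gives $err_*(LS)=\mu_*(LS)$. ∎

*Theorem 9.* Apply Theorem 8 with $s=1$, $\theta=1-\mu$ and $\epsilon<\mu$. In the Yes case $gain_*(LS)>0$, so an algorithm with any finite ratio returns a monomial of positive gain. In the No case there is no such monomial. Running the algorithm for its allotted time and evaluating its output therefore decides $\phi$. This proves the first two items.

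For the third item, use version 2 of Fact A. The choice of $\delta$ in (2) does not depend on $d$ or $R$, so the construction is unchanged and $\Delta$ is still a constant. Now $m,n\le|\phi|^{1+o(1)}$, hence $|I|\le|\phi|^{2+o(1)}$. Thus $\phi$ is decided in time $2^{|\phi|^{2\tau+o(1)}}$, and $2\tau<1$.

Finally, let $\theta=\mu\le1/2$. Then $gain_*(LS)\ge(\mu-\epsilon)m$ in the Yes case, and $gain_*(LS)\le\Delta$ in the No case. The same arguments exclude $\rho=(\mu-\epsilon)m/(2\Delta)$. The ratio $m$ was obtained in Section 2. ∎

*Theorem 10.* Part 1 is (7). For part 2, use the randomized version of the reduction. By (4) and $s\le1/\epsilon$, we have $s\Delta\le Cs^2\epsilon^{-1}\log(1/\epsilon)$ for a suitable $C=C(\theta)$.

Run the supposed algorithm on the sample, and accept $\phi$ if the output has gain greater than $s\Delta$. By Lemma 5, a satisfiable formula is always accepted. By the proof of Theorem 8, an unsatisfiable formula is rejected whenever the construction succeeds, which happens with probability greater than $1/2$. Thus $NP\subseteq coRP$, which implies $NP=ZPP$. ∎

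### A.6. Proof of Corollary 11

Choose an integer $J>K$ with $\theta(J+1)\ge1$. Run the deterministic reduction with positive weight $1/2$, $s=1$ and $\epsilon=1/(8J)$. This gives a base sample with $p$ examples in each class.

As in [17], form all concatenations of $J$ base observations of which at most one is negative. A concatenation is positive if all its parts are positive, and negative otherwise. There are $p^J$ positive and $Jp^J$ negative examples. Then choose
$$u=p^J\,\frac{\theta(J+1)-1}{1-2\theta}$$
unused observations, and add each of them once in each class. When $|V|$ is a large multiple of a suitable constant, $u$ is an integer and enough unused observations exist. With uniform weights, the positive weight is exactly $\theta$. Up to constant factors we have $m=p^J$ and $n=p$, so $m\ge n^K$ for large instances.

A monomial on the new variables is a tuple $(h_1,\dots,h_J)$ of monomials on the base variables. Suppose that $h_j$ accepts $P_j$ positive and $N_j$ negative base examples. The added pairs cancel in (1), so the gain is
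$$\prod_{j=1}^JP_j-\sum_{j=1}^JN_j\prod_{i\ne j}P_i .\tag{9}$$

If $\phi$ is satisfiable, take every $h_j$ to be the monomial of Lemma 5. Then $P_j=(1-\alpha)p$ and $N_j=\beta p$ with $\alpha+\beta\le1/(4J)$. Hence (9) is at least $(1-J\alpha-J\beta)p^J\ge3p^J/4$, which is a constant fraction of $m$.

Suppose that $\phi$ is unsatisfiable. If some $h_j$ is monotone, then $N_j\ge P_j$ by Lemma 6, and (9) is at most $0$. Otherwise every $P_j$ is at most $\Delta$, and (9) is at most the constant $\Delta^J$. For a small enough constant $c>0$, ratio $cm$ therefore distinguishes the satisfiable case from the unsatisfiable one. ∎
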